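# The Sample Complexity of Reinforcement Learning Against Observation Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

State-adversarial Markov decision processes are the standard model of attacks on an agent's observations, but the amount of data needed to learn a robust policy in them has remained unknown. In this paper, we determine it for tabular problems with a generative model. Consider $S$ states, $A$ actions, effective horizon $H$, and $K$ states that the attacker can confuse with another state. We prove that $\widetilde O(SA(K+1)H^3/\varepsilon^2)$ samples suffice for an $\varepsilon$-optimal worst-case return. When $H$ is at least logarithmic in $S$, this rate is optimal up to logarithms for every threat model whose confusion graph has bounded degree, for both stationary and history-dependent policies. For stationary policies and $K=\Omega(S)$, the rate is $\Theta(S^2AH^3/\varepsilon^2)$, with no logarithmic gap. Our analysis uses worst-case value functions as potentials and counts how many of them must be estimated.

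## 1 Introduction

An agent that acts on sensor readings can be defeated by an attacker who alters those readings and leaves the environment untouched. The state-adversarial MDP (SA-MDP) of Zhang et al. [23] formalizes this threat. Defenses are often compared by their sample efficiency, yet the best achievable sample efficiency is unknown even in the tabular case.

For other forms of robustness, the answer is known. An ordinary MDP needs $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples [2, 6]. The dependence on $S$ remains linear when the adversary perturbs transitions [21] or actions [16]. For perturbed observations, the only bounds we know of are generic: the lower bound for ordinary MDPs, and a bound quadratic in $S$ obtained by estimating the whole model. Does robustness to observation attacks really cost a further factor of $S$?

We show that it does, and we identify what the factor counts. Our use of potentials resembles that of Andam, Bentahar and Hedabou [4], who derive several robust regularizers from one performance bound by varying a free potential function. One of their potentials is built from the worst-case value function. We use that function to compare two *models*, where they compare two policies. The statistical question then becomes how large the family of relevant potentials is. At each state that cannot be confused, $K+1$ parameters suffice. Our lower bounds show that the resulting factor $K+1$ cannot be avoided.

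The paper makes three contributions:

- We prove that a plug-in learner needs $\widetilde O(SA(K+1)H^3/\varepsilon^2)$ samples, for every threat model and every $\varepsilon\le H$.
- We prove a lower bound of order $SA(K+1)H^3/\varepsilon^2$ for stationary policies. It holds separately for every threat model of bounded degree.
- We show that memory does not remove this cost. The lower bound extends to history-dependent policies with the loss of one logarithm.

## 2 Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 State-Adversarial MDP

Let $\mathcal S,\mathcal A,\mathcal O$ be finite sets of states, actions and observations, with $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. An SA-MDP has a kernel $P$ with rows $P_{s,a}$, rewards $r(s,a)\in[0,1]$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

The *threat model* $B$ assigns a nonempty set $B(s)\subseteq\mathcal O$ to each state. At time $t$, an attacker who knows the policy and the entire past chooses $o_t\in B(s_t)$. The agent then draws $a_t\sim\pi(\cdot|z_t,o_t)$, where $z_t=(o_0,a_0,\dots,o_{t-1},a_{t-1})$. We denote the class of all such policies by $\Pi_{\rm hist}$, and the subclass that ignores $z_t$ by $\Pi_{\rm stat}$.

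For a fixed policy, the attacker faces an MDP on pairs $(z,s)$. The worst-case value is therefore the unique bounded solution of

$$
V^\pi_P(z,s)=\min_{o\in B(s)}\sum_a\pi(a|z,o)\big[r(s,a)+\gamma P_{s,a}V^\pi_P(zoa,\cdot)\big]. \tag{1}
$$

The *worst-case return* is $J_P(\pi)=\sum_s\rho(s)V_P^\pi(\emptyset,s)$. We fix $\rho$ because neither class need contain a policy that is optimal from all states at once [11, 23].

#### 2.1.2 Confusion graph

Two distinct states $s,t$ are adjacent if $B(s)\cap B(t)\neq\emptyset$. A state is *confusable* if it has a neighbor, and *secure* otherwise. Let $\mathcal K$ and $\mathcal U$ be the sets of confusable and secure states, and let $K=|\mathcal K|$.

For example, take $\mathcal S=\mathcal O=\{1,\dots,S\}$ with perturbations of size at most one. Then $K=S$ and all degrees are at most four.

#### 2.1.3 Learning with a generative model

The learner knows $B,r,\rho,\gamma$. It may adaptively choose pairs $(s,a)$ and receive independent, unperturbed samples from $P_{s,a}$. Its output $\hat\pi\in\Pi$ is *$\varepsilon$-optimal* if

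$$J_P(\hat\pi)\ge\max_{\pi\in\Pi}J_P(\pi)-\varepsilon.$$

Let $N_\varepsilon(B,\Pi)$ be the smallest sample budget with which some learner achieves this with probability at least $2/3$ for every $(P,r,\rho)$. Throughout, $c$ and $C$ denote positive absolute constants.

#### 2.1.4 Potentials

For any $f:\mathcal S\to\mathbb R$, every trajectory satisfies

$$
\sum_t\gamma^t r(s_t,a_t)=f(s_0)+\sum_t\gamma^t\big[r(s_t,a_t)+\gamma f(s_{t+1})-f(s_t)\big]. \tag{2}
$$

This identity underlies the performance bound of Achiam et al. [1]. It remains valid for a bounded potential that also depends on $z_t$. We call the vectors $f_z=V^\pi_P(z,\cdot)\in[0,H]^{\mathcal S}$ the *potentials of $\pi$ under $P$*. A stationary policy has only one.

### 2.2 Related Work

Earlier work falls into two groups. **Defenses for SA-MDPs** address training and planning. **Sample complexity bounds** address other objectives, and supply several of our tools.

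**Defenses for SA-MDPs.** SA-Reg [23], Radial [19] and WocaR-RL [15] regularize the policy during training. Andam et al. [4] recover them from the bound of [1], using the potentials zero, the nominal value, and the negated worst-case value. They also formulate robustness as a constraint. Kaplowitz et al. [11] compute history-dependent equilibria in a known model. These works do not give minimax rates.

**Ordinary MDPs.** The factor $H^3$ comes from the variance analysis of Azar et al. [6]. Agarwal et al. [2] decouple an empirical value function from one state's samples by fixing that state's value. We extend their device to SA-MDPs. The full range of $\varepsilon$ was obtained in [14, 24].

**Uniform estimation.** Quadratic rates in $S$ are known for reward-free exploration [9, 17] and uniform policy evaluation [22]. The quadratic branch of our upper bound is a variant of these results. Their lower bounds require accuracy for all rewards or all policies. They do not cover our task, which asks for one good policy for one known reward.

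**Lower bounds.** Schmidt et al. [20] showed that adversarial robustness can require more data in supervised learning. We hide a good action at a leaf of a tree, as in [8]. To make that action hard to recognize, we use planted parity constraints, in the spirit of [10, 18], and moment matching [7, 13].

**Hindsight observability.** Lee et al. [12, Theorem 4.2] state a rate linear in the number of latent states for episodic POMDPs whose states are revealed during training. Our hard instances use a fixed attacker, so they are also POMDPs. Although the protocols differ, that rate appears to conflict with our Theorem 3. We have not located the source of the discrepancy. We do not use their result, and we prove Theorem 3 in full.

## 3 Learning Through Potentials

In this section, we reduce robust learning to the estimation of potentials and then bound how many are needed. Appendix B contains all proofs.

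### 3.1 Transferring a Worst-Case Guarantee

We first show that a worst-case guarantee survives a change of model, provided the two models nearly agree on the policy's potentials.

**Proposition 1.** *Let $P,Q$ be kernels, let $\pi\in\Pi_{\rm hist}$, and let $\beta,\xi\ge0$. Suppose that every potential $f$ of $\pi$ under $P$ satisfies*

$$|(P_{s,a}-Q_{s,a})f|\le\sqrt{\beta\operatorname{Var}_{Q_{s,a}}f}+\xi\qquad\text{for all }(s,a).$$

*Then*

$$J_Q(\pi)\ge J_P(\pi)-2H\big(\sqrt{2\beta H}+\beta H+\xi\big).$$

The same potentials serve against every attacker, so no union bound over attackers is needed.

### 3.2 The Dimension of Optimal Potentials

At a secure state, the agent can improve its action without changing its behavior elsewhere. Consequently, once the values at confusable states are given, the remaining values solve a fixed-point equation.

**Proposition 2.** *Let $\Pi\in\{\Pi_{\rm stat},\Pi_{\rm hist}\}$. For every kernel $P$, there are an optimal policy $\pi_P\in\Pi$ and maps*

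$$F^P_s:[0,H]^{\mathcal K\cup\{s\}}\to[0,H]^{\mathcal S},\qquad s\in\mathcal U,$$

*such that:*

1. *$F_s^P$ is $1$-Lipschitz in the supremum norm.*
2. *$F_s^P$ does not depend on the rows $P_{s,a}$, $a\in\mathcal A$.*
3. *The range of $F_s^P$ contains every potential of $\pi_P$ under $P$.*

### 3.3 The Plug-in Learner

Given $\varepsilon$ and $\delta$, set

$$\beta=\frac{\varepsilon^2}{200H^3},\qquad \xi=\frac{\varepsilon}{10H},\qquad\delta'=\frac{\delta}{2SA}, \tag{3}$$

$$
n_1=\Big\lceil\frac8\beta\Big(S+\log\frac1{\delta'}\Big)\Big\rceil,\qquad
n_2=\Big\lceil\frac2\beta\Big((K+1)\log\frac{81H^2}{\varepsilon}+\log\frac5{\delta'}\Big)\Big\rceil .
$$

The learner draws $n_1$ samples per action at confusable states, and $\min\{n_1,n_2\}$ per action at secure states. It forms the empirical kernel $\hat P$ and returns $\pi_{\hat P}$. Combining Propositions 1 and 2 gives its guarantee.

**Theorem 1.** *For every threat model, either policy class, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, the plug-in learner returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most*

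$$
C\,\frac{SAH^3}{\varepsilon^2}\left(\min\Big\{S,\ (K+1)\log\frac{81H^2}{\varepsilon}\Big\}+\log\frac{SA}{\delta}\right)
$$

*samples.*

For $K=0$, this is the usual MDP rate.

## 4 The Cost of Confusion

In this section, we show that the factor $K+1$ is necessary. We fix an integer $\Delta\ge1$ and **any** threat model $B$ whose confusion graph has maximum degree at most $\Delta$. We assume

$$S\ge240\Delta,\qquad H\ge\max\{2,\log_A S\}. \tag{4}$$

### 4.1 Stationary Policies

**Theorem 2.** *Under (4), for every $0<\varepsilon\le cH$,*

$$N_\varepsilon(B,\Pi_{\rm stat})\ge\frac{c}{\Delta^3}\cdot\frac{SA(K+1)H^3}{\varepsilon^2}.$$

In the construction, each confusable pair forces the agent to commit to one bit. Each of $\Omega(SA/\Delta)$ actions encodes a system of parity constraints on these bits, and exactly one system is satisfiable. The learner must find that system, and testing each candidate has a cost proportional to the number of bits. Without the attacker, every such action would be optimal and no data would be needed.

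Together, Theorems 1 and 2 determine the minimax rate.

**Corollary 1.** *Assume (4), $\Delta=O(1)$ and $\varepsilon\le cH$. Then $N_\varepsilon(B,\Pi_{\rm stat})=\widetilde\Theta(SA(K+1)H^3/\varepsilon^2)$. If also $K=\Omega(S)$ and $\log A=O(S)$, then*

$$N_\varepsilon(B,\Pi_{\rm stat})=\Theta\!\left(\frac{S^2A}{(1-\gamma)^3\varepsilon^2}\right).$$

The second statement applies to the one-dimensional example of Section 2.1.2.

### 4.2 History-Dependent Policies

An agent with memory defeats the parity construction, because it remembers which constraint is being checked. We therefore use a second construction, in which the state's hidden sign is drawn only as the agent enters a confusable pair.

**Theorem 3.** *Under (4), for every $0<\varepsilon\le cH/\log(K+2)$,*

$$N_\varepsilon(B,\Pi_{\rm hist})\ge\frac{c}{\Delta^3}\cdot\frac{SA(K+1)H^3}{\varepsilon^2\log(K+2)}.$$

### 4.3 Robustness Constraints

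Our bounds extend to the constrained problem of [4]. Let $\mathcal O=\mathcal S$, and define the nominal return as the return when $o_t=s_t$. The problem is to maximize the nominal return over $\Pi_{\rm stat}$ subject to $J_P(\pi)\ge d$, where $d$ is a given feasible threshold. An *$\varepsilon$-solution* has $J_P(\pi)\ge d-\varepsilon$ and nominal return at least the constrained optimum minus $\varepsilon$.

**Corollary 2.** *For $\varepsilon\in(0,H]$, an $\varepsilon$-solution can be found with probability at least $1-\delta$ from $C\,SA(S+\log(SA/\delta))H^3/\varepsilon^2$ samples. The lower bound of Theorem 2 also holds for this problem, under the same assumptions.*

## 5 Conclusion

We determined, up to logarithms, the sample complexity of learning against observation attacks of bounded degree. Robustness multiplies the ordinary rate by $K+1$. For stationary policies with a constant fraction of confusable states, our bounds agree up to constants.

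The results have three limits. They are statistical, since the learner uses an exact planner. The lower bounds weaken as the degree grows and require $H\ge\log_A S$. Finally, logarithmic gaps remain when $K=o(S)$ or the policy has memory.

# Technical Appendix

## A Background

Both policy classes are compact in the product topology. Every worst-case payoff considered below is a uniform limit of finite-horizon payoffs that are continuous in the policy. Hence all maxima over policies are attained.

We use three published results.

**Lemma 1** (Bernstein's inequality and [5, Theorem 1]). *Let $\hat p$ be the empirical distribution of $n$ independent samples from $p$. Fix $f\in[0,H]^{\mathcal S}$ and $x>0$. With probability at least $1-5e^{-x}$,*

$$|(\hat p-p)f|\le\sqrt{\frac{2x}{n}\min\{\operatorname{Var}_pf,\operatorname{Var}_{\hat p}f\}}+\frac{3Hx}{n}.$$

**Lemma 2** ([3, Theorem I.3]). *In the same setting, for $0\le t<n$,*

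$$\mathbb E\exp\big(t\,\mathrm{KL}(\hat p\|p)\big)\le(1-t/n)^{-(S-1)}.$$

**Lemma 3** ([7, Lemma 1 and the asymptotics following it]). *There is an absolute constant $c_0>0$ such that, for every even $k>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and which satisfy*

$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c_0/k.$$

## B Theoretical Proofs

### B.1 Proof of Proposition 1: Transfer

Run $\pi$ in the model $Q$ against an optimal attacker. Let $\mathcal F_t$ be the full history up to and including $o_t$. Define

$$X_t=f_{z_t}(s_t),\qquad \bar X_t=\mathbb E[X_{t+1}|\mathcal F_t],$$

$$e_t=|(P_{s_t,a_t}-Q_{s_t,a_t})f_{z_{t+1}}|,\qquad v_t=\operatorname{Var}_{Q_{s_t,a_t}}f_{z_{t+1}}.$$

Write $\langle Y_t\rangle=(1-\gamma)\sum_t\gamma^t\mathbb EY_t$ and $\bar e=\gamma\langle e_t\rangle$.

The minimum in (1) is at most its value at $o_t$, so

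$$X_t-\gamma\bar X_t\le\mathbb E[r(s_t,a_t)+\gamma e_t\mid\mathcal F_t]. \tag{5}$$

Telescoping as in (2) gives $J_P(\pi)\le J_Q(\pi)+H\bar e$.

It remains to bound $\bar e$. The law of total variance gives $\mathbb Ev_t\le\mathbb E[X_{t+1}^2-\bar X_t^2]$. Shifting the time index gives $\gamma\langle X_{t+1}^2\rangle\le\langle X_t^2\rangle$. Therefore

$$
\gamma\langle v_t\rangle\le\langle X_t^2-\gamma^2\bar X_t^2\rangle
\le2H\big\langle(X_t-\gamma\bar X_t)_+\big\rangle\le2H(1+\bar e),
$$

where the last step uses (5). By the hypothesis and Jensen's inequality,

$$\bar e\le\sqrt{2\beta H(1+\bar e)}+\xi\le\sqrt{2\beta H}+\beta H+\frac{\bar e}{2}+\xi.$$

Rearranging proves the proposition. ∎

### B.2 Proof of Proposition 2: Optimal Potentials

**Stationary policies.** Among the maximizers of $J_P$, choose $\pi_P$ to maximize $\sum_sV_P^\pi(s)$. Let $f$ be its potential. We claim that

$$f(t)=\max_a\,[r(t,a)+\gamma P_{t,a}f]\qquad\text{for all }t\in\mathcal U. \tag{6}$$

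By (1), the left side is at most the right side. Suppose the inequality is strict at $t$, and change the policy on all of $B(t)$ to a maximizing action. Since $t$ is secure, the Bellman operator changes only at $t$. By monotonicity, the value does not decrease anywhere and increases at $t$. This contradicts the choice of $\pi_P$.

Define $F^P_s(u)$ as the unique vector that equals $u$ on $\mathcal K\cup\{s\}$ and satisfies (6) on $\mathcal U\setminus\{s\}$. It exists in $[0,H]^{\mathcal S}$ by contraction. Property 2 holds by definition, and Property 3 follows from (6). Property 1 follows from

$$\|F^P_s(u)-F^P_s(u')\|_\infty\le\max\big\{\|u-u'\|_\infty,\ \gamma\|F^P_s(u)-F^P_s(u')\|_\infty\big\}. \tag{7}$$

**History-dependent policies.** An *excursion* starts at $t\in\mathcal U$ and ends at the first time $T\ge1$ with $s_T\in\mathcal U$. For $v\in[0,H]^{\mathcal U}$, define

$$(\mathcal Tv)(t)=\max_\pi\min_{\text{attacker}}\mathbb E\Big[\sum_{i<T}\gamma^ir(s_i,a_i)+\gamma^Tv(s_T)\ \Big|\ s_0=t\Big],$$

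where the last term is zero if $T=\infty$. The operator $\mathcal T$ is a monotone $\gamma$-contraction of $[0,H]^{\mathcal U}$. Its coordinate $t$ uses only the rows of $P$ at $t$ and at $\mathcal K$.

Let $W$ be its fixed point. Let $J^\circ$ be the analogous max–min payoff of the initial segment, which starts from $\rho$, ends at the first time $i\ge0$ with $s_i\in\mathcal U$, and has terminal payoff $W$.

Put $\overline W(t)=\max_\pi V_P^\pi(\emptyset,t)$ for $t\in\mathcal U$. The continuation of a policy after any history is again a policy, so $V_P^\pi(z,t)\le\overline W(t)$. An attacker can play optimally for the first excursion and then optimally for the continuation. Thus $\overline W\le\mathcal T\overline W$, and iterating gives $\overline W\le W$. The same argument for the initial segment gives $J_P(\pi)\le J^\circ$ for every $\pi$.

Let $\pi_P$ begin with a maximizer for the initial segment. Whenever its observation lies in $B(t)$ for some $t\in\mathcal U$, it discards the past and starts a maximizer for $(\mathcal TW)(t)$. Such an observation occurs exactly when the state is $t$.

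Against any attacker, and conditionally on the past, an excursion from $t$ then has expected payoff at least $W(t)$, including its terminal term. Summing over excursions gives $V_P^{\pi_P}(z,t)\ge W(t)$ and $J_P(\pi_P)\ge J^\circ$. Hence $\pi_P$ is optimal, and all its potentials equal $W$ on $\mathcal U$.

Define $F_s^P(u)$ as the unique vector $f$ that equals $u$ on $\mathcal K\cup\{s\}$ and satisfies $f(t)=(\mathcal T(f|_{\mathcal U}))(t)$ on $\mathcal U\setminus\{s\}$. These equations do not use the rows at $s$, and every potential of $\pi_P$ satisfies them. Inequality (7) holds again. ∎

### B.3 Proof of Theorem 1: Upper Bound

Take $\beta,\xi,\delta'$ from (3), and note that $\beta\le1$ and $\beta H\le\xi/20$. Fix a pair $(s,a)$ with $n$ samples, and write $p=P_{s,a}$ and $\hat p=\hat P_{s,a}$. Call $f$ *resolved* at this pair if

$$|(\hat p-p)f|\le\sqrt{\beta\min\{\operatorname{Var}_pf,\operatorname{Var}_{\hat p}f\}}+\xi.$$

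**Pairs with $n=n_1$.** Let $h^2=\sum_t(\sqrt{\hat p(t)}-\sqrt{p(t)})^2$, so that $h^2\le\mathrm{KL}(\hat p\|p)$. Lemma 2 with $t=n/2$ gives

$$\Pr(h^2>\beta/4)\le2^Se^{-n\beta/8}\le\delta'.$$

Apply the identity $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ to the centered vector $f-pf$. By Cauchy–Schwarz,

$$|(\hat p-p)f|\le2h\sqrt{\operatorname{Var}_pf}+h^2H.$$

The same bound holds with $p$ and $\hat p$ exchanged. So, with probability at least $1-\delta'$, every $f\in[0,H]^{\mathcal S}$ is resolved.

**Pairs with $n=n_2<n_1$.** Here $s$ is secure. Let $F$ be either $F_s^P$ or $F_s^{\hat P}$. Conditionally on the samples at other states, $F$ is fixed by Property 2. By Property 1, its range has a net of radius $\xi/8$ and size at most

$$\lceil8H/\xi\rceil^{K+1}\le(81H^2/\varepsilon)^{K+1}.$$

Apply Lemma 1 with $x=n\beta/2$ to each point of the net. The total failure probability is at most $\delta'$. Standard deviations are $1$-Lipschitz in the supremum norm, so every $f$ in the range satisfies

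$$|(\hat p-p)f|\le\sqrt{\beta\min\{\operatorname{Var}_pf,\operatorname{Var}_{\hat p}f\}}+\frac32\beta H+\frac38\xi.$$

Every such $f$ is therefore resolved.

**Combining the two cases.** By a union bound and Property 3, the following holds with probability at least $1-\delta$. All potentials of $\pi_P$ under $P$, and of $\pi_{\hat P}$ under $\hat P$, are resolved at all pairs. With the values (3), the error in Proposition 1 is at most $2\varepsilon(0.1+0.005+0.1)<\varepsilon/2$. Applying that proposition in both directions gives

$$J_P(\pi_{\hat P})\ge J_{\hat P}(\pi_{\hat P})-\frac\varepsilon2\ge J_{\hat P}(\pi_P)-\frac\varepsilon2\ge J_P(\pi_P)-\varepsilon.$$

The learner uses at most $A(Kn_1+S\min\{n_1,n_2\})$ samples. Since $K\le\min\{S,(K+1)\log(81H^2/\varepsilon)\}$, this is within the stated bound. ∎

### B.4 A Reduction to Testing

**Selecting states.** Let $m=\lfloor K/(1024\Delta^2)\rfloor$. We select $m$ edges of the confusion graph greedily. Each new edge is taken at a confusable vertex whose distance from all earlier endpoints exceeds two. An edge excludes at most $2\Delta^2$ vertices, so all $m$ choices are possible. The selected edges are disjoint, and no edge joins two of them. Label their endpoints $(i,+1)$ and $(i,-1)$ for $i\in[m]$, and call these states *literals*.

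Deleting the literals and their neighbors removes at most $2\Delta m\le S/2$ states. The rest contains an independent set $I$ with

$$|I|\ge\frac{S}{2(\Delta+1)}\ge\frac S{4\Delta}\ge60.$$

A *block* is a selected pair or a single state of $I$. Different blocks have disjoint observation sets. All other states will be unreachable and absorbing. Hence a stationary policy that depends only on the block has the same return against all attackers. Let $h_0$ be an attacker that shows one fixed observation per block, using a shared observation for each pair.

**The MDP.** Choose two absorbing states in $I$, *win* and *lose*. The reward is one at *win* and zero elsewhere. Assign a sign to each action, using both signs. At a literal $(i,\sigma)$, actions of sign $\sigma$ lead to *win* and the others lead to *lose*.

Let $L=\lfloor|I|/6\rfloor$ and $D=\lceil\log_AL\rceil\le H+1$. In $I$, build a tree with deterministic transitions and $\lceil L/A^j\rceil$ nodes at height $j$, for $0\le j\le D$. The root is the initial state, and each of the $L$ leaves can be reached in exactly $D$ steps. The tree has at most $2L+D\le|I|/2$ nodes. At least $|I|/4\ge64m$ states of $I$ remain available.

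An *arm* $\alpha$ is a leaf–action pair. The number of arms satisfies

$$R=LA\ge\max\{20,\ SA/(48\Delta)\}.$$

Playing $\alpha$ stays at the leaf with probability $\gamma$. With probability $1/H$, it *exits* to an entry state drawn from a distribution $q_\alpha$.

A *gadget* $\Gamma$ specifies the entry states and their transitions. It leads to *win* or *lose* in exactly $g\le2$ steps. Let $\operatorname{val}(q)$ be the largest winning probability of a policy in $\Pi$ against $h_0$, when the entry state has law $q$. In each gadget below, a stationary policy depending only on the block attains this value.

The time $T\ge1$ spent at a leaf is geometric under every policy, with $\mathbb E\gamma^T=\gamma/(1+\gamma)\ge1/3$. Since $\gamma\ge1/2$ and $\gamma^H\ge1/4$,

$$\kappa:=H\gamma^{D+g}\,\mathbb E\gamma^T\ge H/96.$$

**Lemma 4.** *Let $\Gamma$ be a possibly random gadget with fixed $g$. Given $\Gamma$, let $\mu_0,\mu_1$ be priors on entry distributions. Suppose that, for real numbers $v$, $\zeta>192\varepsilon/H$ and $n>0$:*

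1. *$\operatorname{val}(q)\le v$ almost surely under $\mu_0$, and $\operatorname{val}(q)\ge v+\zeta$ almost surely under $\mu_1$.*
2. *The joint laws of $\Gamma$ and $\lfloor n\rfloor$ samples from one arm, under the two priors, are within total variation distance $1/3$.*

*Then every learner with budget at most $nR/5$ succeeds with probability at most $7/12$ on some instance with one arm from $\mu_1$ and the others from $\mu_0$.*

*Proof.* For a policy $\pi$ run against $h_0$, let

$$w_\pi(\alpha)=\frac{\mathbb E[\gamma^T\mathbf 1\{\text{exit through }\alpha\}]}{\mathbb E\gamma^T}.$$

These weights sum to one. They depend on neither the entry distributions nor the gadget's transitions. Conditioning on the history before the exit gives

$$J_P(\pi)\le\kappa\sum_\alpha w_\pi(\alpha)\operatorname{val}(q_\alpha).$$

A policy depending only on the block attains $\kappa\max_\alpha\operatorname{val}(q_\alpha)$, so this is the optimal return.

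Under $\mathbb P_0$, draw $\Gamma$ and then draw all $q_\alpha$ independently from $\mu_0$. Under $\mathbb P_\alpha$, draw $q_\alpha$ from $\mu_1$ instead. In the latter case, the suboptimality of $\pi$ is at least $\kappa\zeta(1-w_\pi(\alpha))$. Since $\kappa\zeta>2\varepsilon$, success requires $w_{\hat\pi}(\alpha)>1/2$.

Let $E_\alpha$ be the event that $w_{\hat\pi}(\alpha)>1/2$ or that $\alpha$ is sampled more than $n$ times. At most $1+R/5$ of these events occur in any run. Hence some $\alpha$ has $\mathbb P_0(E_\alpha)\le1/R+1/5\le1/4$.

Draw all samples in advance. The event $E_\alpha$ is determined by $\Gamma$, the first $\lfloor n\rfloor$ samples of $\alpha$, the samples of the other pairs, and the learner's coins. Given $\Gamma$, the last two are independent of the samples of $\alpha$ and have the same law under $\mathbb P_0$ and $\mathbb P_\alpha$. Therefore $\mathbb P_\alpha(E_\alpha)\le1/4+1/3=7/12$. Averaging over the prior gives the required instance. ∎

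**The coin gadget.** This gadget handles bounded $m$, for either policy class. The entry states are *win* and *lose*, so $g=0$. Let $\tau=400\varepsilon/H\le1/2$. Take $q(\text{win})=1/2$ under $\mu_0$ and $q(\text{win})=(1+\tau)/2$ under $\mu_1$. Then $\zeta=200\varepsilon/H$.

One sample contributes at most $\tau^2/H$ to the KL divergence of the alternative from the null. For $n=H/(5\tau^2)$, Pinsker's inequality bounds the total variation distance by $\sqrt{1/10}<1/3$. Lemma 4 gives

$$N_\varepsilon(B,\Pi)\ge\frac{c\,SAH^3}{\Delta\varepsilon^2}. \tag{8}$$

### B.5 Proof of Theorem 2: The Parity Gadget

If $m=0$, then $K+1\le1024\Delta^2$ and (8) suffices. Assume $m\ge1$. Set $M=32m$ and $\tau=1600\varepsilon/H\le1/2$.

**The gadget.** Let $\Gamma$ consist of $M$ independent uniform pairs $(i_\ell,j_\ell)\in[m]^2$. The entry states are $2M$ available states of $I$, labeled $[\ell,b]$ with $\ell\in[M]$ and $b=\pm1$. At $[\ell,b]$, an action of sign $\sigma$ moves to the literal $(i_\ell,\sigma)$ or $(j_\ell,\sigma b)$, each with probability $1/2$. Thus $g=2$. For $\theta\in\{\pm1\}^M$, define

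$$q_\theta[\ell,b]=\frac{1+\tau\theta_\ell b}{2M}.$$

**Its value.** For a stationary policy, let $y_i\in[-1,1]$ be the mean sign of the action at the observation that $h_0$ shows for pair $i$. The winning probability at $(i,\sigma)$ is $(1+\sigma y_i)/2$. With the best action at $[\ell,b]$, the winning probability there is

$$\frac12+\frac14|y_{i_\ell}+by_{j_\ell}|.$$

Its average under $q_\theta$ is convex in $y$, so it is maximized at some $x\in\{\pm1\}^m$. For such $x$, we have $|x_i+bx_j|=1+bx_ix_j$. Hence

$$\operatorname{val}(q_\theta)=\frac34+\frac\tau4\Phi(\theta),\qquad\Phi(\theta)=\max_{x\in\{\pm1\}^m}\frac1M\sum_\ell\theta_\ell x_{i_\ell}x_{j_\ell}.$$

**The priors.** Under $\mu_1$, draw $x$ uniformly and set $\theta_\ell=x_{i_\ell}x_{j_\ell}$. Then $\Phi=1$.

Let $\mu_0'$ be uniform on $\{\pm1\}^M$. For every $\Gamma$, Hoeffding's inequality and a union bound give

$$\mu_0'(\Phi>1/2)\le2^me^{-M/8}\le0.04.$$

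Let $\mu_0$ be $\mu_0'$ conditioned on $\Phi\le1/2$. Condition 1 of Lemma 4 holds with $\zeta=\tau/8=200\varepsilon/H$.

**Indistinguishability.** Let $n=mH/(400\tau^2)$. We first compare $\mu_1$ with $\mu_0'$.

The *pattern* of the samples records which of them exit, and their indices $\ell$. It is independent of $(\Gamma,\theta)$ and has the same law under both priors. Let $n_\ell$ count the exits with index $\ell$, and put $n'=\sum_\ell n_\ell$. Since $\mathbb En'\le n/H$, Markov's inequality gives $n'\le m/(40\tau^2)$ with probability at least $0.9$. Fix such a pattern.

Let $Q_\ell^\pm$ be the law of $n_\ell$ independent signs with mean $\pm\tau$, and put

$$\psi_\ell=\frac{Q^+_\ell-Q^-_\ell}{Q^+_\ell+Q^-_\ell}.$$

Under $\mu_0'$, the signs observed at $\ell$ have law $(Q_\ell^++Q_\ell^-)/2$. So the variables $\psi_\ell$ have mean zero and are independent of each other and of $\Gamma$. Their second moments satisfy

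$$
\eta_\ell=\sum\frac{(Q_\ell^+-Q_\ell^-)^2}{2(Q_\ell^++Q_\ell^-)}
\le\sum\Big(\sqrt{Q_\ell^+}-\sqrt{Q_\ell^-}\Big)^2
=2\big(1-(1-\tau^2)^{n_\ell/2}\big)\le2n_\ell\tau^2,
$$

where the sums run over sign sequences.

The likelihood ratio of $\Gamma$ and the observed signs is

$$\Lambda=\mathbb E_x\prod_\ell(1+x_{i_\ell}x_{j_\ell}\psi_\ell).$$

Let $x'$ be an independent copy of $x$, and let $\omega=\frac1m\sum_ix_ix_i'$. Averaging under $\mu_0'$, first over the signs and then over $\Gamma$, gives

$$\mathbb E\Lambda^2=\mathbb E\prod_\ell(1+\eta_\ell\omega^2)\le\mathbb Ee^{2n'\tau^2\omega^2}\le\mathbb Ee^{m\omega^2/20}.$$

For an independent standard Gaussian $Z$, the bound $\cosh t\le e^{t^2/2}$ yields

$$\mathbb Ee^{m\omega^2/20}=\mathbb Ee^{Z\omega\sqrt{m/10}}\le\mathbb Ee^{Z^2/20}=0.9^{-1/2}.$$

The conditional total variation distance is therefore at most $\frac12(0.9^{-1/2}-1)^{1/2}<0.12$. The excluded patterns add at most $0.1$, and replacing $\mu_0'$ by $\mu_0$ adds at most $0.04$. The total is below $1/3$, which is Condition 2.

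Finally, $m\ge(K+1)/(4096\Delta^2)$. Lemma 4 gives

$$N_\varepsilon(B,\Pi_{\rm stat})\ge\frac{nR}5\ge\frac{c\,SA(K+1)H^3}{\Delta^3\varepsilon^2}.\qquad∎$$

### B.6 Proof of Theorem 3: The Moment-Matching Gadget

For $m\ge1$, let $k$ be the least even integer with $2^k\ge10m$. Then $k\le C\log(K+2)$. Choose an absolute integer $m_0\ge1$ such that

$$2\exp\!\big(-mc_0^2/(8k^2)\big)\le0.1\qquad\text{for all }m\ge m_0. \tag{9}$$

If $m<m_0$, then $K+1\le1024m_0\Delta^2$ and (8) suffices. Assume $m\ge m_0$, and set $\tau=800k\varepsilon/(c_0H)$. The hypothesis on $\varepsilon$ ensures that $\tau\le1/2$.

**The gadget and its value.** The entry states are the literals, so $g=1$. For $\theta\in[-1,1]^m$, define

$$q_\theta(i,\sigma)=\frac{1+\tau\theta_i\sigma}{2m}.$$

Against $h_0$, the agent sees $i$ and must guess $\sigma$. Guessing the sign of $\theta_i$ is optimal, so

$$\operatorname{val}(q_\theta)=\frac12+\frac\tau{2m}\sum_i|\theta_i|.$$

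**The priors.** Take $\nu_0,\nu_1$ from Lemma 3. For $j=0,1$, let $\mu_j$ be $\nu_j^{\otimes m}$ conditioned on $\frac1m\sum_i|\theta_i|$ lying within $c_0/(4k)$ of its mean. By Hoeffding's inequality and (9), each conditioning removes probability at most $0.1$. Condition 1 of Lemma 4 holds with $\zeta=\tau c_0/(4k)=200\varepsilon/H$.

**Indistinguishability.** Let $n=mHk/(11\tau^2)$. We first compare the unconditioned priors.

As before, condition on the pattern, and let $n_i$ count the exits to pair $i$. The sign sequences of different pairs are independent. Given $\theta_i$, the sequence at pair $i$ has density $\prod_{l\le n_i}(1+\tau\theta_i\sigma_l)$ with respect to the uniform distribution.

Expand this product and average over $\theta_i$. The coefficients of degree $j\le k$ agree under $\nu_0$ and $\nu_1$. Those of degree $j>k$ differ by at most $2\tau^j$. By Cauchy–Schwarz and Parseval's identity, the total variation distance at pair $i$ is at most

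$$\Big(\sum_{j>k}\binom{n_i}{j}\tau^{2j}\Big)^{1/2}.$$

The count $n_i$ is binomial with parameters $\lfloor n\rfloor$ and $1/(mH)$. Hence, for $j>k$,

$$\mathbb E\binom{n_i}j\tau^{2j}\le\frac{(k/11)^j}{j!}\le\Big(\frac{ek}{11j}\Big)^j\le4^{-j}.$$

By Jensen's inequality, the expected distance at each pair is at most $2^{-k}$. Summing over the pairs gives at most $0.1$. The two conditionings add at most $0.2$, so Condition 2 holds. Lemma 4 gives

$$N_\varepsilon(B,\Pi_{\rm hist})\ge\frac{nR}5\ge\frac{c\,mRH^3}{k\varepsilon^2},$$

and the bounds on $m$, $R$ and $k$ prove the theorem. ∎

### B.7 Proof of Corollary 2: Robustness Constraints

Draw $n_1$ samples at every pair. By B.3, with probability at least $1-\delta$, every $f\in[0,H]^{\mathcal S}$ is resolved everywhere. Apply Proposition 1 in both directions, once with $B$ and once with the threat model $s\mapsto\{s\}$. The worst-case and nominal returns of all policies are then estimated within $\varepsilon/2$.

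Maximize the empirical nominal return subject to $J_{\hat P}(\pi)\ge d-\varepsilon/2$. The true constrained optimizer is feasible for this program, so its solution is an $\varepsilon$-solution.

For the lower bound, consider the instances with one arm from $\mu_1$ used for Theorem 2. Their optimal worst-case return is known in advance: it is $\kappa(3+\tau)/4$ for the parity gadget and $\kappa(1+\tau)/2$ for the coin gadget. Set $d$ equal to this number. The constraint is feasible on these instances, and every $\varepsilon$-solution is $\varepsilon$-optimal for $J_P$. Lemma 4 therefore applies. ∎
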